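# Optimal Noise for Unbiased Differentially Private Publication of Location Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy (LE) measures how evenly the visits to a place are spread over its visitors. When each user visits at most $M$ locations, at most $C$ times each, To, Nguyen and Shahabi publish LE under $\epsilon$-differential privacy with noise of order $M\log(2C)/\epsilon$. They reduce this noise by accepting bias or weaker privacy. We determine, up to absolute constants, how far it can be reduced while accepting neither, for every $\epsilon\le1$ and every public set $L$ of at least $M$ locations.

The optimal standard deviation is $\Theta(\sqrt M\log(2C)/\epsilon)$, with no dependence on the number of users or locations, and it is attained in expected polynomial time. For algorithms that see only the anonymous visit counts of each location, the optimum is instead $\Theta(\min\{M,\sqrt{|L|}\}\log(2C)/\epsilon)$. Thus, when $|L|\ge M^2$, knowing which visits belong to the same user is worth a factor of $\sqrt M$, although LE does not depend on that information. We also determine both optima when accuracy is required only at locations with at least $k$ visitors. For $|L|\ge 8M^2/\epsilon^2$, the lower bounds extend to biased algorithms when error is measured on weighted sums of the published values.

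**Keywords:** Differential Privacy, Location Entropy, Unbiased Estimation, Lower Bounds

## 1. Introduction

Location entropy distinguishes a place that many people visit from a place that a few people visit often. It has been used, for example, to predict friendships from location trails [7]. It is computed from individual visits, so it must be sanitized before it is published.

To, Nguyen and Shahabi [23] introduced the problem of publishing LE under differential privacy (DP). One user can affect $M$ locations and change the entropy of each by an amount of order $\Lambda=\log(2C)$. Their BASELINE algorithm therefore adds Laplace noise of order $M\Lambda/\epsilon$. Their LIMIT algorithm lowers $M$ and $C$ by discarding visits, which introduces bias. Two further variants, LIMIT-SS and LIMIT-CB, also relax the privacy requirement.

We ask how much noise is necessary with no bias and no relaxation. A biased release can be more accurate at a single location. However, bias does not average out when an analyst combines many locations, for instance to compare two kinds of venue.

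The factor $M$ looks unavoidable, since pure DP requires it for visitor counts [12]. For entropy, we show that the correct factor is $\sqrt M$. Our algorithm, CASCADE, samples locations and drops the users who appear at too many of the sampled ones. The main challenge is the resulting bias: entropy is nonlinear, and the users of a location are dropped in a correlated way. We treat the bias as a new statistic, prove that its sensitivity is small, and publish it on a sample twice as large. After $O(\log 2M)$ rounds no bias remains.

CASCADE uses the links between a user's visits to different locations. We prove that these links are needed. Call an algorithm *oblivious* if it sees only the multiset of visit counts at each location. All four algorithms of [23] are oblivious on data that respect the bounds $M$ and $C$.

To state the results, suppose that accuracy is required at the locations with at least $k$ visitors, and put

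$$
s=\epsilon\lceil k/C\rceil,\qquad \Psi(d)=\frac{\Lambda}{s}\,\min\Big\{M,\ \sqrt{d\,\max\{1,s\}}\Big\}.
$$

For $\epsilon\le1$ and $|L|\ge M$, the least noise of an unbiased $\epsilon$-DP algorithm is

$$
\Theta(\Psi(M))\ \text{ among all algorithms},\qquad \Theta(\Psi(|L|))\ \text{ among oblivious algorithms}.
$$

When $|L|\ge8M^2/\epsilon^2$, both lower bounds also hold for the error of weighted sums, with no assumption on bias. CASCADE is within a factor $O(\sqrt{1+\log|L|})$ of optimal for that measure. Finally, the improvement does not follow from bounded sensitivity alone: for $|L|\ge M^2$, unbiased publication of the parity of each visitor count requires noise $\Omega(M/\epsilon)$.

Section 2 defines the problem and Section 3 collects the tools. Section 4 presents CASCADE, and Section 5 proves the lower bounds. Section 6 compares the noise levels, Section 7 discusses related work, and Section 8 concludes.

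## 2. Problem Definition

Fix integers $M,C,k\ge1$, a budget $\epsilon\in(0,1]$, and a public finite set $L$ of locations with $|L|\ge M$. A user $u$ is a vector of visit counts $c_{l,u}\in\{0,\dots,C\}$, $l\in L$, with at most $M$ nonzero entries. A database $D$ is a finite multiset of users, of any size. If the bounds are enforced by truncation, as in LIMIT, then $D$ denotes the truncated data.

The entropy of location $l$ is

$$
H(l)=-\sum_{u}p_{l,u}\log p_{l,u},\qquad p_{l,u}=\frac{c_{l,u}}{\sum_v c_{l,v}}.
$$

Logarithms are natural. A location is *eligible* if it has at least $k$ visitors. An algorithm outputs a real number $\hat H(l)$ for every $l\in L$, and need only be accurate at eligible locations.

**Definition 1 (Noise).** An algorithm is *unbiased* if $\mathbb E\hat H(l)=H(l)$ for every database and every eligible $l$. Its *noise* is the supremum of the standard deviation of $\hat H(l)$ over the same databases and locations.

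**Definition 2 (Aggregate error).** The *aggregate error* is the least $\sigma$ such that

$$
\mathbb E\langle w,\hat H-H\rangle^2\le\sigma^2\|w\|_2^2
$$

for every database and every vector $w$ supported on its eligible locations.

For example, aggregate error $\sigma$ gives root mean squared error at most $\sigma/\sqrt n$ for the average entropy of any $n$ eligible locations.

**Definition 3 (Oblivious algorithm).** An algorithm is *oblivious* if its output distribution is determined by the multisets $\{c_{l,u}:c_{l,u}>0\}$, $l\in L$.

An oblivious algorithm may still correlate its outputs arbitrarily across locations. Table 1 lists our notation. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

| Symbol | Meaning |
|---|---|
| $M$, $C$ | bounds on locations per user and on visits per user and location |
| $k$ | number of visitors that makes a location eligible |
| $\Lambda$ | $\log(2C)$ |
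| $\kappa$ | $\lceil k/C\rceil$ |
| $s$ | $\epsilon\kappa$ |
| $\Psi(d)$ | $(\Lambda/s)\min\{M,\sqrt{d\max\{1,s\}}\}$ |

*Table 1: Notation.*

## 3. Preliminaries

### 3.1 Shannon Entropy

For a fixed location, write $c_u=c_{l,u}$, $S=\sum_uc_u$ and $Q=\sum_uc_u\log c_u$. Then $0\le Q\le S\log C$, and for $S>0$,

$$
H(l)=\log S-Q/S. \tag{1}
$$

An eligible location has $S\ge k$.

### 3.2 Differential Privacy

**Definition 4 ($\epsilon$-DP [9]).** An algorithm is $\epsilon$-DP if adding or removing one user changes the probability of every output event by a factor of at most $e^\epsilon$.

We use three standard facts. Independent Laplace noise of scale $b$ makes a vector of $\ell_1$-sensitivity $\Delta$ private with budget $\Delta/b$. Budgets add under composition. A sequence of $t$ additions and removals changes probabilities by a factor of at most $e^{t\epsilon}$.

For a real function $g$ of the database, write

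$$
\|g\|=\sup_D|g(D)|,\qquad \Delta(g)=\sup_{D,u}|g(D+u)-g(D)|.
$$

### 3.3 Exact Simulation of Coins

The next result is needed only for the running time.

**Theorem 1 (Huber [14]).** Let $a>1$ and $\zeta\in(0,1)$ be known. Given a coin with unknown heads probability $p$, where $ap\le1-\zeta$, one can simulate a coin with heads probability exactly $ap$ using $O(a/\zeta)$ flips in expectation.

Running times count real arithmetic, elementary functions and draws from standard distributions as unit operations.

## 4. Unbiased Publication of LE

We first split LE into pieces of decreasing sensitivity and then publish each piece on its own sample of locations. The construction has a real parameter $K$ with

$$
\min\{M,\max\{1,s\}\}\le K\le M.
$$

In particular $K\ge1$, and $K<M$ implies $K\ge s$. Put $K_j=\min\{M,2^jK\}$ and $q_j=K_j/M$. Let $J$ be the least $j\ge1$ with $K_j=M$.

### 4.1 Sensitivity of LE under Random Deletions

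**Sampling locations.** At level $j$, a set $R_j$ contains each location independently with probability $q_j$. A user is *overloaded* if more than $8K_j$ of that user's locations lie in $R_j$. Let $D^{R_j}$ be $D$ without its overloaded users.

Fix a location $l$ and condition on $l\in R_j$. An overloaded user has more than $7K_j$ other sampled locations, while the expected number is at most $K_j$. By the Chernoff bound, this has probability at most $(e/7)^{7K_j}\le2^{-7K_j}$. If $K_j=M$, no user is overloaded. Otherwise $K_j=2^jK\ge K+j$. So each user is overloaded with conditional probability at most

$$
p_j=2^{-7(K+j)}.
$$

Define the operator

$$
(T_jg)(D)=\mathbb E\big[g(D^{R_j})\mid l\in R_j\big].
$$

Whether a user is overloaded depends only on that user and the sample. Hence the operators $T_j$ commute, and they increase neither $\|\cdot\|$ nor $\Delta(\cdot)$. Also, $T_j$ is the identity $I$ when $q_j=1$.

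**Splitting the entropy.** We continue $\log S$ and $1/S$ along their tangent lines:

$$
\lambda_a(S)=\begin{cases}\log S,&S\ge a,\\ \log a-1+S/a,&S<a,\end{cases}
\qquad
\psi(S)=\begin{cases}1/S,&S\ge k,\\ (2k-S)/k^2,&S<k.\end{cases}
$$

With $a_j=2^j\kappa C$, define

$$
f_0=\lambda_k(S)-\lambda_{a_1}(S)-Q\psi(S),\qquad
f_j=\lambda_{a_j}(S)-\lambda_{a_{j+1}}(S)\quad(0<j<J),\qquad
f_J=\lambda_{a_J}(S).
$$

By (1), $\sum_jf_j=H(l)$ whenever $l$ is eligible. Let $\rho_j=2^{-j}\Lambda$.

**Lemma 1.** For $0\le i\le J$, we have $\Delta(f_i)\le12\rho_i/\kappa$. For $i<J$, every level $j$ and every $D$:

1. $-2\Lambda\le f_i\le0$;
2. $\mathbb E\big[\,|f_i(D)-f_i(D^{R_j})|\ \big|\ l\in R_j\big]\le12\Lambda p_j$;
3. $\Delta((I-T_j)f_i)\le60\Lambda p_j/\kappa$.

*Proof.* For $a<b$, the function $\lambda_b-\lambda_a$ decreases from $\log(b/a)$ to $0$. Moreover, $k<a_1\le2Ck$ and $0\le Q\psi(S)\le\log C$. This proves item 1.

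Next, give the users weights $z_u\in[0,1]$, so that $S=\sum z_uc_u$ and $Q=\sum z_uc_u\log c_u$. Let $m=\max\{S,k\}$. The functions $\lambda_a$ and $\psi$ have continuous first derivatives. For $a\ge k$, away from the breakpoints,

$$
0\le\lambda_a'\le\frac1m,\quad -\frac1{m^2}\le\lambda_a''\le0,\quad 0\le\psi\le\frac2m,\quad \psi'=-\frac1{m^2},\quad 0\le\psi''\le\frac2{m^3}.
$$

Since $Q\le\Lambda m$ and $1\le2\Lambda$, we obtain for $i<J$

$$
\Big|\frac{\partial f_i}{\partial z_u}\Big|\le\frac{6\Lambda c_u}{m},\qquad
\Big|\frac{\partial^2f_i}{\partial z_u\partial z_v}\Big|\le\frac{6\Lambda c_uc_v}{m^2}. \tag{2}
$$

If $\kappa=1$, item 1 gives $\Delta(f_0)\le2\Lambda$. If $\kappa>1$, then $C/k\le2/\kappa$, and (2) gives $\Delta(f_0)\le12\Lambda/\kappa$. For $i\ge1$, the derivative of $f_i$ in $S$ is at most $1/a_i$ in absolute value, so $\Delta(f_i)\le2^{-i}/\kappa$. This proves the sensitivity bound.

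For item 2, let $S$ be the number of visits to $l$ in $D$. Let $\eta$ be the fraction of them made by overloaded users, with $\eta=0$ if $S=0$. By linearity, $\mathbb E\eta\le p_j$, however the deletions are correlated.

If $\eta\le1/2$, lower the weights of these users continuously to zero. Throughout, $m\ge S/2$, so by (2) the change in $f_i$ is at most $12\Lambda\eta$. If $\eta>1/2$, the same bound follows from item 1. Taking expectations proves item 2.

Item 3 follows from item 2 when $\kappa=1$. Suppose that $\kappa>1$, fix a user $u$, and put $G(D)=f_i(D+u)-f_i(D)$. Adding $u$ changes $(I-T_j)f_i$ by

$$
\mathbb E\big[G(D)-G(D^{R_j})\big]+\mathbb E\big[\mathbf 1\{u\text{ is overloaded}\}\,G(D^{R_j})\big],
$$

where both expectations are conditional on $l\in R_j$. The second term is at most $12\Lambda p_j/\kappa$ in absolute value.

For the first term, if $\eta\le1/2$, integrate the mixed derivatives in (2), using $m^2\ge kS/2$. This gives

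$$
|G(D)-G(D^{R_j})|\le12\Lambda\eta C/k\le24\Lambda\eta/\kappa.
$$

If $\eta>1/2$, the difference is at most $2\Delta(f_i)\le48\Lambda\eta/\kappa$. So the first term is at most $48\Lambda p_j/\kappa$ in absolute value. ∎

### 4.2 Removing the Bias

#### 4.2.1 CASCADE Algorithm

Level $j$ publishes its own piece $f_j$ together with the bias $r_j$ left by the preceding level:

$$
r_0=0,\qquad g_j=f_j+r_j,\qquad r_{j+1}=(I-T_j)g_j. \tag{3}
$$

These functions are defined separately for each location, and each depends only on the records of that location's visitors. If $K=M$, every $r_j$ vanishes.

**Lemma 2.** For $0\le j\le J$, we have $\|r_j\|\le2^{-7(K-1)}\rho_j$ and $\Delta(r_j)\le2\rho_j/\kappa$.

*Proof.* Let $j\ge1$. Expanding (3),

$$
r_j=\sum_{i<j}(I-T_{j-1})\cdots(I-T_i)f_i. \tag{4}
$$

The factors commute, so in each term we may apply $I-T_{j-1}$ first and use Lemma 1. Each remaining factor at most doubles $\|\cdot\|$ and $\Delta(\cdot)$. Summing over $i$,

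$$
\|r_j\|\le12\Lambda\,2^jp_{j-1},\qquad \Delta(r_j)\le60\Lambda\,2^jp_{j-1}/\kappa.
$$

Finally, $2^jp_{j-1}=2^{-7(K-1)}2^{-6j}\le2^{-7(K-1)}2^{-j}/32$. ∎

> **Algorithm 1: CASCADE**
>
> Input: $D$, $L$, $\epsilon$, $M$, $C$, $k$, $K$.
>
> 1. Independently for each level $j=0,\dots,J$:
>    - Set $\epsilon_j=\frac\epsilon8(\frac34)^j$ and $b_j=96K_j\rho_j/(\kappa\epsilon_j)$.
>    - Sample $R_j$ and set $D_j=D^{R_j}$.
>    - Independently for each $l\in R_j$, draw $B_j(l)\in\{-b_j,b_j\}$ with mean $r_j(D_j)$, and set $Y_j(l)=f_j(D_j)+\mathrm{Lap}(b_j)+B_j(l)$.
> 2. For each $l\in L$, publish $\hat H(l)=\sum_{j:\,l\in R_j}Y_j(l)/q_j$.

The variables $B_j(l)$ are well defined. Indeed, if $K<M$ then $K_j\ge s\ge\kappa\epsilon_j$, so $b_j\ge96\rho_j$. In all cases, therefore, $\|r_j\|\le b_j/2$.

#### 4.2.2 Privacy Guarantee of CASCADE

**Theorem 2.** CASCADE is $\epsilon$-DP.

*Proof.* The samples are independent of the data, so fix them. At level $j$, an added user is either overloaded and changes nothing, or affects at most $8K_j$ sampled locations.

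The vector of values $f_j(D_j)$ thus has $\ell_1$-sensitivity at most $96K_j\rho_j/\kappa$. Publishing it with Laplace noise of scale $b_j$ costs $\epsilon_j$.

Each outcome of $B_j(l)$ has probability at least $1/4$, and adding a user changes this probability by at most $\Delta(r_j)/(2b_j)$. Its logarithm changes by at most $2\Delta(r_j)/b_j\le\epsilon_j/(24K_j)$. So the variables $B_j(l)$ together cost at most $\epsilon_j$. The total cost is $\sum_j2\epsilon_j\le\epsilon$. ∎

#### 4.2.3 Utility Guarantee of CASCADE

**Theorem 3.** Let $\epsilon\le1$ and $|L|\ge M$. CASCADE is unbiased for every admissible $K$. Moreover:

1. With $K=\min\{M,\max\{1,s\}\}$, its noise is $O(\Psi(M))$.
2. With $K=\min\{M,\max\{s,1+\log|L|\}\}$, its aggregate error is $O\big(\Psi(M)\sqrt{1+\log|L|/\max\{1,s\}}\big)$.
3. There is an oblivious, unbiased $\epsilon$-DP variant with noise $O(\Psi(|L|))$.

*Proof.* The expected contribution of level $j$ to $\hat H(l)$ is

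$$
T_jg_j=f_j+r_j-r_{j+1}.
$$

Since $T_J=I$, we have $r_{J+1}=0$. The contributions therefore sum to $\sum_jf_j$, which is $H(l)$ at eligible locations.

*Item 1.* Given $R_j$, the variance of $Y_j(l)$ is at most $3b_j^2$. These conditional variances contribute at most

$$
\sum_j\frac{3b_j^2}{q_j}=O\Big(\frac{\Lambda^2MK}{s^2}\Big)\sum_j\Big(\frac89\Big)^j=O\Big(\frac{\Lambda^2MK}{s^2}\Big). \tag{5}
$$

The conditional mean of level $j$ is $\mathbf 1\{l\in R_j\}\,g_j(D_j)/q_j$. It is constant when $q_j=1$. When $q_j<1$, we have $j<J$, $\|g_j\|\le3\Lambda$ and $K\ge s$. The variances of the conditional means thus sum to at most

$$
\sum_{j:\,q_j<1}\frac{9\Lambda^2}{q_j}=O\Big(\frac{\Lambda^2MK}{s^2}\Big), \tag{6}
$$

because a nonempty sum is at most $18\Lambda^2M/K$. The noise is $O(\Lambda\sqrt{MK}/s)$, which is $O(\Psi(M))$ for the stated $K$.

*Item 2.* Given the samples, the outputs at different locations are independent. So the conditional variance of $\langle w,\hat H\rangle$ has expectation at most $\|w\|_2^2$ times (5). For $q_j<1$, write the conditional mean of level $j$ as

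$$
\frac{\mathbf 1\{l\in R_j\}\,g_j(D)}{q_j}+W_l,\qquad W_l=\frac{\mathbf 1\{l\in R_j\}\,(g_j(D_j)-g_j(D))}{q_j}.
$$

The first terms are independent across locations, each with variance at most $9\Lambda^2/q_j$. Since $q_j<1$, we have $K\ge1+\log|L|$. Lemmas 1 and 2 then give

$$
\mathbb EW_l^2\le\frac{6\Lambda\,(12\Lambda p_j+2\|r_j\|)}{q_j}\le\frac{84\Lambda^2\,2^{-7(K-1)}}{q_j}\le\frac{84\Lambda^2}{q_j|L|}.
$$

By Cauchy–Schwarz, $\mathbb E\langle w,W\rangle^2\le84\Lambda^2\|w\|_2^2/q_j$. Summing as in (6), the aggregate error is $O(\Lambda\sqrt{MK}/s)$. This is within the stated bound.

*Item 3.* With $K=M$, the algorithm is oblivious and has noise $O(\Lambda M/s)$. Alternatively, run it with $|L|$ in place of $M$, and declare all users overloaded exactly when $|R_j|>8K_j$.

This rule has every property used above. The overload probability is at most $p_j$, and is zero when $q_j=1$. The decision does not depend on other users, and a retained user affects at most $8K_j$ sampled locations. The resulting algorithm is oblivious, and by item 1 its noise is $O(\Lambda\sqrt{|L|\max\{1,s\}}/s)$. Use whichever variant has the smaller bound. ∎

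#### 4.2.4 Efficient Implementation

The bias $r_j$ is an average over exponentially many samples. An approximation to it need not have the required sensitivity, so we draw $B_j(l)$ exactly without evaluating $r_j$.

**Theorem 4.** CASCADE can be run in expected time polynomial in $|D|$ and $|L|$.

*Proof.* Only the draw of $B_j(l)$ for $K<M$ needs attention. Multiplying out (4) gives fewer than $2^{j+1}$ signed terms. Each is the expectation of some $f_i$, $i<J$, on a random sub-database that we can sample. Since $2^J\le2M$, we can draw in polynomial time a variable with mean $r_j(D_j)$ and absolute value at most $\Gamma=2^{j+2}\Lambda$. Randomized rounding turns it into a coin with heads probability $p=\frac12+r_j(D_j)/(2\Gamma)$.

We need a coin with heads probability $\frac12+a(p-\frac12)$, where $a=\Gamma/b_j\le4M^2$. If $a\le1$, mix our coin with a fair one.

Otherwise, let $p_*=\frac12-\frac1{2a}$. Since $\|r_j\|\le b_j/2$, we have $p-p_*\in[\frac1{4a},\frac3{4a}]$. We subtract $p_*$ as in [20]. Mixing gives a coin with probability $(1-p+p_*)/2$. Doubling it by Theorem 1 and complementing gives probability $p-p_*$, using $O(a)$ flips in expectation. A second application of Theorem 1 gives $a(p-p_*)\le3/4$, which is the required probability. The expected number of flips is $O(a^2)$. ∎

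## 5. Lower Bounds for Private LE

One argument gives both lower bounds. Throughout this section, put $d=M$ for a general algorithm and $d=|L|$ for an oblivious one.

### 5.1 Hard Databases

Give every location $\kappa C\ge k$ background users, each of whom visits it once and visits nothing else. Every location is then eligible. Let $c=C$ if $C\ge64$, and $c=1$ otherwise.

**Lemma 3.** For $1\le t\le\kappa$, adding $t$ users with $c$ visits each changes a location's entropy by an amount $\gamma_t\ge\Lambda t/(320\kappa)$ in absolute value.

*Proof.* Put $y=t/\kappa\le1$. If $C\ge64$, then by (1) the entropy falls by

$$
\frac{y\log C}{1+y}-\log(1+y)\ge y\Big(\frac{\log C}2-1\Big)\ge\frac{y\Lambda}5.
$$

If $C<64$, it rises by $\log(1+y/C)\ge y/64$, and $\Lambda<5$. ∎

Choose $n=d\lfloor|L|/d\rfloor\ge|L|/2$ locations and divide them into blocks of size $d$. For $x\in\{-1,1\}^n$, build a database $D_x$ from the background users as follows. In each block, split the locations with $x_l=1$ into as few groups of size at most $M$ as possible. For each group, add $t$ users who visit each of its locations $c$ times.

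Let $P_x$ be the output distribution of an $\epsilon$-DP algorithm on $D_x$, and put $\beta=t\epsilon$. If $x$ and $x'$ differ only within one block, then

$$
P_x\le\exp\Big(2\beta+\frac\beta M\,\mathrm{dist}(x,x')\Big)P_{x'}, \tag{7}
$$

where $\mathrm{dist}$ is the Hamming distance.

For $d=M$, this holds because the databases differ by at most $t$ removals and $t$ additions. For an oblivious algorithm, the grouping is irrelevant. Raising any $M$ or fewer coordinates therefore has the same effect on the output as adding $t$ users. We can pass from $x$ down to the coordinatewise minimum and then up to $x'$ in at most $2+\mathrm{dist}(x,x')/M$ such steps or their reverses. This proves (7).

### 5.2 What the Output Reveals

Inequality (7) allows the output to reveal much more about one location than a budget of $\beta/M$ would. The next lemma shows that this cannot happen at many locations at once: the term $2\beta$ is paid once for the whole block. Define

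$$
\theta=\frac{\beta}{2M}+\sqrt{\frac{8\min\{\beta,\beta^2\}}{d}}.
$$

**Lemma 4.** Suppose that distributions $P_x$, $x\in\{-1,1\}^d$, satisfy (7). Let $X$ be uniform and $Z\sim P_X$. Then almost surely $\|\mathbb E[X\mid Z]\|_2\le\theta\sqrt d$.

*Proof.* Fix the output and let $\pi$ be the posterior distribution of $X$. Almost surely, the ratios $\pi(x)/\pi(x')$ obey the bound in (7). Define

$$
h(x)=\min_{x'}\ \pi(x')\,e^{\beta\,\mathrm{dist}(x,x')/M},\qquad \nu=h\Big/\sum_xh(x).
$$

Then $e^{-2\beta}\pi\le h\le\pi$, so $|\log(\pi/\nu)|\le2\beta$. In particular, $\mathrm{KL}(\pi\|\nu)\le2\beta$. For $V=\mathrm{KL}(\pi\|\nu)+\mathrm{KL}(\nu\|\pi)$, Pinsker's inequality gives

$$
V=\sum_x(\pi(x)-\nu(x))\log\frac{\pi(x)}{\nu(x)}\le2\beta\|\pi-\nu\|_1\le2\beta\sqrt V.
$$

Hence $\mathrm{KL}(\pi\|\nu)\le4\min\{\beta,\beta^2\}$.

Flipping one coordinate changes $\nu$ by a factor of at most $e^{\beta/M}$. So the conditional means $\mu_l=\mathbb E_\nu[X_l\mid X_1,\dots,X_{l-1}]$ satisfy

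$$
|\mu_l|\le\tanh\frac{\beta}{2M}\le\frac{\beta}{2M}
$$

at every point of the cube.

For a unit vector $w$, put $N=\sum_lw_l(X_l-\mu_l)$. Hoeffding's lemma, applied one coordinate at a time, gives $\mathbb E_\nu e^{\alpha N}\le e^{\alpha^2/2}$. By the variational formula for relative entropy, $\alpha\,\mathbb E_\pi N\le\mathrm{KL}(\pi\|\nu)+\alpha^2/2$ for every $\alpha>0$. Optimizing over $\alpha$,

$$
\mathbb E_\pi\langle w,X\rangle\le\sqrt{2\,\mathrm{KL}(\pi\|\nu)}+\frac{\beta\sqrt d}{2M}\le\theta\sqrt d.
$$

This holds for every unit vector $w$. ∎

### 5.3 Optimality of the Noise

**Theorem 5.** Let $\epsilon\le1$ and $|L|\ge M$. Suppose that an $\epsilon$-DP algorithm satisfies one of the following:

- (a) its bias at eligible locations is at most $\Lambda/(1280\kappa)$ in absolute value, and its noise is at most $\sigma$;
- (b) $|L|\ge8M^2/\epsilon^2$, and its aggregate error is at most $\sigma$.

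Then $\sigma=\Omega(\Psi(M))$. If the algorithm is oblivious, then $\sigma=\Omega(\Psi(|L|))$.

*Proof.* Fix $1\le t\le\kappa$ and run the algorithm on $D_X$, with $X$ uniform. Rescale the $n$ relevant outputs affinely, so that the true entropy of location $l$ corresponds to $X_l$. Call the result $Z$, and put $\tau=2\sigma/\gamma_t$.

Apply Lemma 4 to each block, conditionally on the other blocks. By Jensen's inequality the conditioning can be removed, so $\|\mathbb E[X\mid Z]\|_2\le\theta\sqrt n$. Under either hypothesis, $\mathbb EZ_l^2\le(3/2+\tau)^2$. Therefore

$$
\mathbb E\langle X,Z\rangle=\mathbb E\big\langle\mathbb E[X\mid Z],Z\big\rangle\le\theta n\,(3/2+\tau).
$$

We claim that

$$
3+2\tau\ge1/\theta. \tag{8}
$$

Under (a), Lemma 3 shows that the bias of each $Z_l$ is at most $1/2$. So $\mathbb E\langle X,Z\rangle\ge n/2$, which gives (8). Under (b), the bias vector of $Z$ has Euclidean norm at most $\tau$ on every database. If $\tau\le\sqrt n/2$, then again $\mathbb E\langle X,Z\rangle\ge n/2$. Otherwise $2\tau>\sqrt n\ge2M/\epsilon\ge1/\theta$. This proves the claim.

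We need one more bound for $t=1$. In that case, flipping one coordinate changes $P_x$ by a factor of at most $e^{2\epsilon}$, so $|\mathbb E[X_l\mid Z]|\le\tanh1$. Under either hypothesis,

$$
\tau^2+\tfrac14\ge\mathbb E(Z_l-X_l)^2\ge1-\tanh^21>0.41,\qquad\text{so}\quad\tau\ge\tfrac13. \tag{9}
$$

It remains to choose $t$. Since $d\ge M$, we have $\theta\le1/6$ whenever $\beta\le M/400$.

If $s\le M/400$, take $t=\kappa$, so that $\beta=s$. Then (8) gives $\tau\ge1/(4\theta)$. Since $\min\{s,s^2\}=s^2/\max\{1,s\}$, we also have $\theta\le4\Lambda/\Psi(d)$. By Lemma 3,

$$
\sigma=\frac{\gamma_\kappa\tau}{2}\ge\frac{\Lambda}{2560\,\theta}=\Omega(\Psi(d)).
$$

If $s>M/400$, take $t=\max\{1,\lfloor M/(400\epsilon)\rfloor\}$. Then $t\le\kappa$ and $\beta\ge M/800$. Either $\beta\le M/400$ and (8) applies with $\theta\le1/6$, or $t=1$ and (9) applies. In both cases $\tau\ge1/3$. Hence

$$
\sigma\ge\frac{\gamma_t}6\ge\frac{\Lambda\beta}{1920\,s}=\Omega\Big(\frac{\Lambda M}s\Big)=\Omega(\Psi(d)).\qquad∎
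$$

Theorems 2–5 together give the main result.

**Corollary 1.** For all $M,C,k\ge1$, $\epsilon\in(0,1]$ and $|L|\ge M$, the least noise of an unbiased $\epsilon$-DP algorithm for LE is $\Theta(\Psi(M))$, and this order is attained in expected polynomial time. Among oblivious algorithms, the least noise is $\Theta(\Psi(|L|))$.

### 5.4 Bounded Sensitivity Is Not Enough

CASCADE relies on the stability of the pieces of LE under deletion of a small fraction of visits. Without such stability, the factor $M$ can be necessary even for a statistic with values in $\{0,1\}$.

**Theorem 6.** Let $\epsilon\le1$ and $|L|\ge M$. Suppose that an $\epsilon$-DP algorithm estimates the parity of the number of visitors without bias, and with standard deviation at most $\sigma$, at every location of every database. Then $\sigma=\Omega(\min\{M,\sqrt{|L|}\}/\epsilon)$.

*Proof.* Create one potential user for each nonempty set of at most $M$ locations. For $x\in\{-1,1\}^L$, choose a uniformly random set of these users, subject to the visitor count being odd exactly where $x_l=1$. Such sets exist because the singletons are available. Let $P_x$ be the resulting output distribution.

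Toggling the user for a set $A$ is a bijection between the databases for $x$ and those for $x$ with the coordinates in $A$ flipped. It pairs neighboring databases. So (7) holds with $\beta=\epsilon$ and $d=|L|$, whether or not the algorithm is oblivious.

Under $P_x$, the rescaled output has mean $x$ and coordinate standard deviations at most $\tau=2\sigma$. The proofs of (8) and (9) now give

$$
11\tau\ge1/\theta\ge\min\{M,\sqrt{|L|}\}/(4\epsilon).\qquad∎
$$

## 6. Comparison of Noise Levels

Table 2 compares orders of noise for $\epsilon\le1$ and $|L|\ge M^2$, on data that respect the bounds $M$ and $C$. The case $k=1$ lies in the first column, with $s=\epsilon$.

| Algorithm | $s\le1$ | $1\le s\le M$ | $s\ge M$ |
|---|---|---|---|
| BASELINE, LIMIT [23] | $M\Lambda/\epsilon$ | $M\Lambda/\epsilon$ | $M\Lambda/\epsilon$ |
| LIMIT-CB [23], for the $k$ it allows (weaker privacy) | $M\Lambda/s$ | $M\Lambda/s$ | $M\Lambda/s$ |
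| Best oblivious unbiased $\epsilon$-DP | $M\Lambda/s$ | $M\Lambda/s$ | $M\Lambda/s$ |
| Best unbiased $\epsilon$-DP (CASCADE) | $\sqrt M\Lambda/s$ | $\Lambda\sqrt{M/s}$ | $M\Lambda/s$ |

*Table 2: Noise up to absolute constants.*

In this range of $|L|$, BASELINE is optimal among oblivious unbiased algorithms for $k\le C$. The noise level of LIMIT-CB is attainable under pure DP. It is optimal for $s\ge M$, and otherwise it can be improved by a factor of order $\sqrt{M/\max\{1,s\}}$ and no more.

These comparisons are asymptotic. Our constants are large and have not been optimized, and we claim no gain at the values $M\le30$ used in the experiments of [23].

## 7. Related Work

**Private entropy.** The problem, the parameters $M$, $C$ and $k$, and the sensitivity bounds for LE are due to To, Nguyen and Shahabi [23]. Acharya et al. [1] estimate the entropy of one distribution while protecting single samples. Li and Reiter [16] use smooth sensitivity to release the Theil index, which is the logarithm of the population size minus the entropy of the shares. The bias caused by limiting user contributions is studied in [2, 18].

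**Unbiased private estimation.** Calmon et al. [6] and Hillebrand et al. [13] remove bias by post-processing Laplace noise. The latter give an unbiased estimator of the entropy of a histogram, with neighbors differing by one count. Nikolov and Tang [21] show that Gaussian noise is nearly optimal for unbiased mean estimation under concentrated and approximate DP. For $s\le1$, our bound for general algorithms is of the same kind as theirs and as the local privacy bounds of Duchi et al. [8]. To our knowledge, the matching pure DP algorithm and the stronger bound for oblivious algorithms are new.

**Square-root noise.** Gaussian noise achieves a factor $\sqrt M$ under relaxed privacy definitions [5]. The general conversion to pure DP of Lin et al. [17] needs $\log(1/\delta)$ of the order of the output dimension. Sampling coordinates and rescaling is familiar from local privacy [3], and Zhou et al. [24] study sparse vectors in that model. Those statistics are linear, and the noise in a sum grows with the total number of users.

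**Oblivious algorithms.** For counting and linear queries, several reductions show that little is lost by looking only at the query answer [4, 10]. Corollary 1 shows that this fails for unbiased publication of LE, even if the algorithm sees all the visit counts at every location.

**Techniques.** The recursion (3) draws on iterated bias correction [11] and multilevel unbiased estimation [22]. The exact simulation of coins goes back to Keane and O'Brien [15], and we use the constructions of [14, 20]. The function $\log h$ in Lemma 4 is McShane's Lipschitz envelope [19].

## 8. Conclusions

For $\epsilon\le1$ and $|L|\ge M$, we determined the optimal noise for unbiased $\epsilon$-DP publication of location entropy, up to absolute constants. When every visited location must be estimated, the linear dependence on $M$ can be replaced by a square root and by nothing smaller. With at least $M^2$ locations, any improvement beyond a constant factor must use the links between a user's visits to different locations.

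Two questions remain open. The first is whether the logarithmic factor in our bound on aggregate error can be removed. The second is whether one algorithm can be optimal for all thresholds $k$ at once.
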